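\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\pf}{\noindent{\bf Proof:\ }}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Convex Decoding Needs Short Parity Checks:\\ Size Lower Bounds for Convex Free Energies of Small Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex free energies replace belief propagation by a problem that can be solved globally. We ask which binary linear codes such a problem can decode. We allow any single convex program, chosen in advance for the code, in which the channel values enter linearly and the rest is a sum of $N$ convex terms in at most $w$ linear forms each. Auxiliary variables and equality constraints are unlimited. This includes entropies with concave counting numbers at every temperature, and all linear programs. Error is measured by the average belief placed on the wrong symbol. We prove, without complexity assumptions, that error at most $p/4$ on the binary symmetric channel with crossover probability $p$ forces the code to have disjoint parity checks of weight $O_p((w\log 2Nw)^7)$ covering a fraction $p/4$ of its coordinates. For bounded $w$, size $\exp(n^{\Omega(1)})$ is therefore needed, at every fixed noise level, for constant-rate Reed--Muller and typical random linear codes. The same holds for typical polar codes with random dynamic frozen bits, which reach capacity under polynomial-time decoding. For random protograph LDPC codes of check degree $d_c$, programs of bounded width and size $\exp(n^{1/7-\eta})$ have threshold at most $3/(2d_c)$. For spatially coupled chains of length $\Lambda\ge d_v$, with variable degree $d_v$ and integer $d_c/d_v\ge3$, the bound is $3/(2d_c)+1/\Lambda$. The main tool is a dimension-free approximation theorem: after a fixed amount of noise, every $[0,1]$-valued function on the cube is within $\epsilon$ in $L^2$ of a nonnegative polynomial of degree polylogarithmic in $1/\epsilon$.
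\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ecoding} a linear code is among the most successful uses of approximate inference. Belief propagation (BP) on spatially coupled codes approaches capacity \cite{KRU}, and so does successive cancellation on polar codes \cite{Arikan}. Neither method comes from a convex problem. Convex formulations are attractive because they have no spurious local optima and because, at zero temperature, they can certify a maximum-likelihood codeword \cite{FWK}.

Hazan and Shashua \cite{HS} gave one message-passing scheme, the norm-product, for free energies with concave counting numbers and for their linear programming (LP) limit. They included the zero potentials needed to describe parity checks. They left open how the concave entropy should be chosen so that the marginals are accurate, and they suggested larger clusters as a way to tighten the approximation. For a code this raises a basic question: \emph{when does an accurate convex free energy of manageable size exist at all?}

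For some codes it does. LP decoding corrects a constant fraction of errors on suitable low-density parity-check (LDPC) codes \cite{FMSSW}, and it approaches capacity on expander codes with large inner codes \cite{FS}. The negative results known to us concern particular relaxations. The basic LP has threshold at most $1/d_c$ on the binary symmetric channel (BSC) when the checks have degree $d_c$ \cite{VK}. Its threshold on a coupled chain equals its threshold on the corresponding tail-biting ensemble \cite{BGU}. The closest result is that of Ghazi and Lee \cite{GL}. They showed that on random LDPC codes a linear number of Sherali--Adams rounds corrects only a fraction $O(1/d_c)$ of errors, and that the same holds for Lasserre rounds for infinitely many $d_c$. These results leave room for a relaxation with well-chosen auxiliary variables, and such variables can matter greatly. A single parity check has exponentially many facets, but its trellis describes it in linear size.

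Lower bounds against all auxiliary variables belong to the theory of extended formulations \cite{Yan}. Its theorems on approximating constraint satisfaction problems \cite{CLRS,KMR,LRS} require one program to handle many constraint graphs, and they work by hiding a small instance among many variables. A decoder needs to handle only one code and may be tailored to it. The fixed-graph lower bound of \cite{GJW} concerns exact formulations, whereas a decoder needs to be only approximately right, and only for typical noise.

In this paper we prove a lower bound that applies to each individual linear code. It covers every convex program that is fixed before the channel output is seen, receives the channel values as a linear term, and otherwise consists of $N$ convex terms of width $w$. Suppose that a few coordinates meet all parity checks of weight up to about $(w\log 2Nw)^7$. We show that the beliefs of the program then cannot, on average, overrule the channel by more than a small amount (Theorem~\ref{thm:main}). Auxiliary variables therefore cannot substitute for short checks on the transmitted bits. The dependence on $\log N$ is correct up to the exponent $7$. We apply the theorem to Reed--Muller codes, random linear codes, polar codes with random dynamic frozen bits, and regular and coupled protograph LDPC codes (Theorem~\ref{thm:codes}). All of these statements concern the beliefs themselves. They do not exclude beliefs that have the correct sign by a vanishing margin.

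The proof starts from Yannakakis' factorization of a slack matrix \cite{Yan}. We then replace each nonnegative factor, which is a function on the code, by an almost nonnegative function on the whole cube. On the cube there is no redundancy, so no error can be corrected. This step is a dense model theorem in the sense of \cite{GT,RTTV}. The model is a truncated Fourier series, as in pseudo-calibration \cite{BHKKMP}, which was applied to extended formulations in \cite{BCR}. Hypercontractivity has been used on nonnegative factors in \cite{Fawzi,SP} to control small perturbations of their means. We need positivity far from the mean, with an exponentially small error. This comes from Theorem~\ref{thm:poly}, on approximation by nonnegative polynomials. Low-degree squares also serve as approximants in \cite{LRS}, against given tests and with degree polynomial in the inverse accuracy. Here the degree is polylogarithmic in it.

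Section~\ref{sec:setup} defines the programs, Section~\ref{sec:main} proves the lower bound, and Section~\ref{sec:codes} applies it. The analytic work and a random graph estimate are in the appendices.

\section{Notation, Setting and Background}
\label{sec:setup}

We write bits as $\pm1$. A linear code $\cC\subseteq\{\pm1\}^n$ is a subgroup under the coordinatewise product $x\circ y$. For $S\subseteq[n]$ let $x^S=\prod_{i\in S}x_i$. A \emph{parity check} is a nonempty set $S$ with $c^S=1$ for all $c\in\cC$, and its weight is $|S|$. Thus all nonzero dual codewords count as checks, whether or not they appear in a given factor graph. The least weight of a check is the dual distance. If $c$ is uniform in $\cC$, then $\E c^S=0$ unless $S$ is empty or is a check. We write $a_-=\max(-a,0)$. Logarithms are natural unless a base is shown, and norms of functions refer to probability measures.

\begin{definition}[Blocking Set]
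For $\nu\in\{1,2\}$, a set $A\subseteq[n]$ is \emph{$(K,\nu)$-blocking} if every parity check of weight at most $K$ contains at least $\nu$ elements of $A$.
\end{definition}

If the dual distance exceeds $K$, the empty set is blocking.

On a symmetric memoryless channel, the posterior distribution of the codeword is proportional to $e^{\langle\theta,x\rangle}$ on $\cC$. Here $\theta=z\circ c$, where $c$ is the uniformly chosen transmitted word and $z$ is independent of $c$. On the BSC with crossover probability $p\in(0,1/2)$, the $z_i$ are independent. They equal $-\lambda$ with probability $p$ and $\lambda$ otherwise, for some $\lambda>0$.

\subsection{Decoding by a Variational Principle}

\begin{definition}[Convex Free Energy]
\label{def:cfe}
A convex free energy of \emph{size} $N\ge1$ and \emph{width} $w\ge1$ is a family of functions
\begin{equation}
F_\theta(v)=-\langle\theta,b(v)\rangle+\sum_{j=1}^N h_j(\pi_jv),\qquad v\in\cV. \label{eq:cfe}
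\end{equation}
Here $\cV$ is a finite-dimensional affine space, the maps $b:\cV\to\R^n$ and $\pi_j:\cV\to\R^w$ are affine, and each $h_j:\R^w\to\R\cup\{\infty\}$ is convex. These data may depend on the code in any way, but not on $\theta$. We require that $b(v)\in[-1,1]^n$ wherever $F_\theta$ is finite, and that each $F_\theta$ attains a finite minimum. The \emph{complexity} is $\kappa=w\log(2Nw)$.
\end{definition}

Every LP with $N$ inequalities whose feasible beliefs form a nonempty subset of $[-1,1]^n$ is an example, of width one. The entropies of \cite[Definition 1]{HS} are nonnegative combinations of local entropies and of the conditional entropies $H(b_\alpha)-H(b_i)$. Their negatives are sums of terms $s\log s$ and $s\log(s/t)$, so they have width two at every temperature. The same is true for nonnegative combinations of conditional entropies on arbitrary regions, including regions with hidden variables. Zero potentials and marginal consistency are absorbed into $\cV$.

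For each $\theta$ choose any minimizer $v_\theta$, and let $b^\theta=b(v_\theta)$. The belief that bit $i$ equals $x_i$ is $(1+x_ib_i^\theta)/2$. Define
\[
\beta_i(z)=\E_c\big[c_i\,b_i^{z\circ c}\big],\qquad
\err=\frac1{2n}\sum_{i=1}^n\E_z\big[1-\beta_i(z)\big].
\]
So $\err$ is the average belief on the wrong symbol. For an LP decoder it is at most the probability of failing to return the transmitted word. Whenever optimal decoding has vanishing bit error, the beliefs approximate the true marginals in average absolute error if and only if $\err\to0$. By the threshold of a sequence of programs we mean the supremum of the $p$ for which $\err\to0$.

\section{The Short-Check Theorem}
\label{sec:main}

The product $z_i\beta_i(z)$ is negative when the averaged belief overrules the channel at position $i$. An accurate decoder must do this at almost every channel error.

\begin{theorem}[Short Checks]
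\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\cC$ be a binary linear code with a $(K,\nu)$-blocking set $A$. Consider a convex free energy of size $N$ and width $w$, and let $0<\tau\le1/2$ satisfy
\begin{equation}
K\ \ge\ C\,\tau^{-11}\big(w\log(2Nw/\tau)\big)^7. \label{eq:K}
\end{equation}
Then, for every $z\in\R^n$ and every choice of minimizers,
\begin{equation}
\sum_{i=1}^n\big(z_i\beta_i(z)\big)_-\ \le\ \frac1\nu\sum_{i\in A}|z_i|+2\tau\sum_{i=1}^n|z_i|. \label{eq:main}
\end{equation}
In particular, on the BSC,
\begin{equation}
\err\ \ge\ \frac12\Big(p-\frac{|A|}{\nu n}-2\tau\Big). \label{eq:bsc}
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:disjoint}
Suppose that a convex free energy of complexity $\kappa$ has $\err\le p/4$ on the BSC. Then $\cC$ has pairwise disjoint parity checks of weight at most $C_p\kappa^7$ that cover at least $pn/4$ coordinates. The constant $C_p$ depends only on $p$.
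\end{corollary}
\pf Take $\tau=p/8$ and the least integer $K$ satisfying \eqref{eq:K}. The union $A$ of a maximal disjoint family of checks of weight at most $K$ is $(K,1)$-blocking. Now \eqref{eq:bsc} gives $|A|\ge pn/4$. \eop

For polynomial size and bounded width, these checks have weight $O(\log^7n)$.

Inequality \eqref{eq:main} also applies to other channels, such as the Gaussian channel. Suppose that the $z_i$ are identically distributed and integrable, and that minimizers are chosen measurably. Since $(z_i)_-\beta_i\le(z_i\beta_i)_-$, we get
\[
\frac1n\sum_i\E\big[(z_i)_-\beta_i(z)\big]\le\Big(\frac{|A|}{\nu n}+2\tau\Big)\E|z_1|.
\]
For a fixed channel, $\err\to0$ would make the left side tend to $\E(z_1)_-$. This is positive whenever the channel can favor the wrong symbol.

The proof of Theorem~\ref{thm:main} occupies the rest of this section.

\subsection{Splitting the Monotonicity Inequality}

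Fix $z$, and write $\|z\|_1=\sum_i|z_i|$. Abbreviate $v_{z\circ c}$ to $v(c)$ and $b^{z\circ c}$ to $b(c)$. Define a matrix indexed by pairs of codewords:
\begin{equation}
\Gamma(c,c')=\sum_i z_i\,(c_i-c_i')\,\big(b_i(c)-b_i(c')\big). \label{eq:Gamma}
\end{equation}
Optimality of $v(c)$ and $v(c')$ makes this matrix nonnegative. A small program gives a short certificate of that fact.

\begin{lemma}
\label{lem:split}
The matrix $\Gamma$ is a sum of $2N$ matrices, each of rank at most $w+2$ and with entries in $[0,4\|z\|_1]$.
\end{lemma}
\pf Let $y_j(c)=(\pi_jv(c),h_j(\pi_jv(c)))\in\R^{w+1}$, and let $\Pi_j$ be the polytope spanned by these points. Consider the nonempty polyhedron
\[
Q=\{(v,t)\in\cV\times\R^N:\ (\pi_jv,t_j)\in\Pi_j\ \text{for all }j\}.
\]
By convexity, $h_j(\pi_jv)\le t_j$ on $Q$. Hence, for $\theta=z\circ c'$, the affine function
\[
-\langle\theta,b(v)\rangle+\sum_jt_j-\min F_\theta
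\]
is nonnegative on $Q$. By the affine Farkas lemma it equals $\sum_j\ell_{j,c'}(\pi_jv,t_j)$ on $\cV\times\R^N$, where each $\ell_{j,c'}$ is affine and nonnegative on $\Pi_j$. Therefore
\[
F_{z\circ c'}(v(c))-F_{z\circ c'}(v(c'))=\sum_{j=1}^N\ell_{j,c'}(y_j(c)).
\]
Each summand is a nonnegative matrix. Its columns lie in the span of the constant function and the $w+1$ coordinates of $y_j$. Adding the transposed identity cancels the $h_j$ on the left and produces $\Gamma$. Finally, each summand is at most $\Gamma\le4\|z\|_1$. \eop

\subsection{From the Code to the Cube}

Let $T_\rho$ be the noise operator on the cube, given by $T_\rho x^S=\rho^{|S|}x^S$. Truncating the Fourier series of $T_\rho\psi$ gives a very accurate polynomial approximation in $L^2$. That polynomial may be negative on a set of small measure, and a code is such a set. The next theorem, proved in Appendix~\ref{app:poly}, removes this defect.

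\begin{theorem}[Nonnegative Approximation]
\label{thm:poly}
There is an absolute constant $C_0$ such that the following holds in every dimension $m$. Let $k\ge1$ be an integer, let $0<\tau\le1/2$, and let $\psi:\{\pm1\}^m\to[0,1]$. Then there is a polynomial $q$ of degree at most $C_0k^7\tau^{-4}$ that is nonnegative at every point of the cube and satisfies
\[
\|q-T_{1-\tau}\psi\|_2\le25e^{-k}.
\]
\end{theorem}

We may assume $C_0\ge1$. Put $\rho=1-\tau$, $L=\lfloor C_0k^7\tau^{-4}\rfloor$ and $B=[n]\setminus A$, and suppose that $2L\le K$. Let $\mathcal S$ be the family of subsets of $B$ of size at most $L$. No check of weight at most $2L$ lies in $B$. So the functions $c^S$, $S\in\mathcal S$, are orthonormal on $\cC$. For $f:\cC\to\R$ define
\[
\hat f(S)=\E_c[f(c)c^S],\qquad f_L(x)=\sum_{S\in\mathcal S}\hat f(S)x^S,\qquad \tilde f=T_\rho f_L.
\]
The last two are functions on $\{\pm1\}^B$. By Bessel's inequality, $\|\tilde f\|_2\le\|f_L\|_2\le\|f\|_2$.

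\begin{lemma}[Dense Model]
\label{lem:model}
If $0\le f\le1$ on $\cC$, then $\|\tilde f_-\|_2\le3e^{-k\tau/4}$.
\end{lemma}
\pf Let $\psi$ be the indicator of $\{\tilde f<0\}$, and take $q$ from Theorem~\ref{thm:poly}. Since $\deg q\le L$, we have $\langle f_L,q\rangle=\E_c[f(c)q(c|_B)]\ge0$. Thus
\[
\E\tilde f_-=-\langle f_L,T_\rho\psi\rangle\le\langle f_L,q-T_\rho\psi\rangle\le25e^{-k}.
\]
Since $2+\tau\le1+\rho^{-2}$, hypercontractivity (Appendix~\ref{app:bg}) gives $\|\tilde f\|_{2+\tau}\le1$. By H\"older's inequality,
\[
\E\tilde f_-^2\le(\E\tilde f_-)^{\frac\tau{1+\tau}}\,\big(\E|\tilde f|^{2+\tau}\big)^{\frac1{1+\tau}}\le(25e^{-k})^{\frac\tau{1+\tau}}\le5e^{-k\tau/2}.
\]
Taking square roots proves the lemma. \eop

Fix $u\in\{\pm1\}^B$. For a matrix $Z$ on $\cC\times\cC$ define
\[
\cL(Z)=\sum_{S\in\mathcal S}\rho^{2|S|}u^S\,\E_{c,c'}\big[Z(c,c')\,c^S(c')^S\big],
\]
where $c$ and $c'$ are independent and uniform. This linear functional imitates an average over pairs of codewords that differ on $B$ by a noisy copy of $u$. Such pairs need not exist. For the rank-one matrix $(f\otimes g)(c,c')=f(c)g(c')$,
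\begin{equation}
\cL(f\otimes g)=\E_x\big[\tilde f(x)\,\tilde g(u\circ x)\big],\qquad |\cL(f\otimes g)|\le\|f\|_2\|g\|_2. \label{eq:rankone}
\end{equation}

\begin{lemma}
\label{lem:pos}
If $Z$ has rank at most $d$ and entries in $[0,1]$, then for every $0<\eta\le1$,
\[
\cL(Z)\ge-d\eta-6(3/\eta)^de^{-k\tau/4}.
\]
\end{lemma}
\pf If $f$ and $g$ take values in $[0,1]$, then \eqref{eq:rankone} and Lemma~\ref{lem:model} give
\[
\cL(f\otimes g)\ge-\|\tilde f_-\|_2\|\tilde g\|_2-\|\tilde f\|_2\|\tilde g_-\|_2\ge-6e^{-k\tau/4}.
\]
Choose a maximal set of columns of $Z$ that are $\eta$-separated in the supremum norm. By comparing volumes in the column space, this set has at most $(3/\eta)^d$ elements. Replace each column by a nearest chosen column, and call the result $Z'$. Then $Z'$ is a sum of at most $(3/\eta)^d$ matrices $f\otimes g$, where $f$ is a chosen column and $g$ is an indicator.

The columns of $Z-Z'$ lie in the column space of $Z$, and their entries are at most $\eta$ in absolute value. Expanding them in an orthonormal basis $e_a$ of that space gives $Z-Z'=\sum_a e_a\otimes g_a$, with at most $d$ terms and $\|g_a\|_2\le\eta$. By \eqref{eq:rankone}, $|\cL(Z-Z')|\le d\eta$. \eop

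\subsection{Proof of Theorem~\ref{thm:main}}

Set
\[
d=w+2,\qquad\eta=\frac\tau{16Nd},\qquad k=\Big\lceil\frac4\tau\log\frac{6(3/\eta)^d}\eta\Big\rceil.
\]
Then $k=O(\tau^{-1}w\log(2Nw/\tau))$, so \eqref{eq:K} implies $2L\le K$ when $C$ is large enough. The bound in Lemma~\ref{lem:pos} is at least $-2d\eta=-\tau/(8N)$. With Lemma~\ref{lem:split}, this gives for every $u$
\begin{equation}
\cL(\Gamma)\ge-\tau\|z\|_1. \label{eq:LG}
\end{equation}

We now evaluate $\cL(\Gamma)$ by expanding \eqref{eq:Gamma}. For the term $c_ib_i(c)$ only $S=\emptyset$ contributes, and the value is $\beta_i=\beta_i(z)$. For the term $b_i(c)c_i'$, a set $S$ contributes only if $c^S=c_i$ identically on $\cC$. By orthonormality there is at most one such $S\in\mathcal S$. The value is therefore $\gamma_i\beta_i$, where $\gamma_i=\rho^{2|S|}u^S$ if this set exists and $\gamma_i=0$ otherwise. The two transposed terms have the same values. Writing $a_i=z_i\beta_i$, we obtain
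\[
\cL(\Gamma)=2\sum_ia_i(1-\gamma_i).
\]
For $i\in B$ the set is $S=\{i\}$, so $\gamma_i=\rho^2u_i$. For $i\in A$ we have $|\gamma_i|\le1$. If $\nu=2$, then $\gamma_i=0$ on $A$, since otherwise $S\cup\{i\}$ would be a check of weight at most $K$ meeting $A$ only once.

Choose $u$ so that $u_ia_i=|a_i|$ on $B$. By \eqref{eq:LG},
\begin{align*}
2\sum_i(a_i)_-=\sum_i(|a_i|-a_i)
&\le\sum_i(|a_i|-\gamma_ia_i)+\frac\tau2\|z\|_1\\
&\le(1-\rho^2)\sum_{i\in B}|z_i|+\frac2\nu\sum_{i\in A}|z_i|+\frac\tau2\|z\|_1.
\end{align*}
Since $1-\rho^2\le2\tau$, this proves \eqref{eq:main}.

On the BSC, \eqref{eq:main} implies $\sum_{i:z_i<0}\beta_i\le|A|/\nu+2\tau n$. Keep only the positions with $z_i<0$ in the definition of $\err$. Their expected number is $pn$, and \eqref{eq:bsc} follows. \eop

\section{Consequences for Families of Codes}
\label{sec:codes}

Besides Reed--Muller and random linear codes, we treat two families with efficient iterative decoders.

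\emph{Polar codes with random dynamic frozen bits.} Fix a BSC with crossover probability $p_0\in(0,1/2)$. Over $\mathbb F_2$, let $x=uG_n$ be the polar transform \cite{Arikan}. Let $I$ be the set of indices whose synthetic channels have Bhattacharyya parameter at most $n^{-2}$. The bits $u_i$ with $i\in I$ are free. For $f\notin I$ set
\begin{equation}
u_f=\sum_{i\in I,\ i<f}R_{fi}u_i, \label{eq:frozen}
\end{equation}
where the coefficients $R_{fi}$ are independent uniform bits. Dynamic frozen bits are due to \cite{TM}. The rate tends to capacity \cite{AT}. By channel symmetry, the bound of \cite{Arikan} on the first error of successive cancellation does not depend on the transmitted word. So at $p_0$ this polynomial-time decoder has block error at most $1/n$.

\emph{Protograph LDPC codes.} An $M$-lift of a base Tanner graph has $M$ copies of each node, and a perfect matching for each edge. We choose the matchings uniformly and independently.
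\begin{itemize}
\item The \emph{regular} base graph is complete bipartite, with $d_v$ checks and $d_c$ variables, where $3\le d_v<d_c$.
\item The \emph{coupled} base graph, as in \cite{BGU}, has $d_c/d_v$ variables at each position $1,\dots,\Lambda$ and one check at each position $1,\dots,\Lambda+d_v-1$. A variable at position $i$ is joined to the checks $i,\dots,i+d_v-1$. We assume that $d_c/d_v\ge3$ is an integer and that $\Lambda\ge d_v\ge3$.
\end{itemize}
The base graph stays fixed as $M\to\infty$.

\begin{theorem}
\label{thm:codes}
Fix $p\in(0,1/2)$ and $\eta>0$. As $n\to\infty$, the following bounds hold on the BSC for all convex free energies of the stated complexity. For the random families, they hold for all these programs simultaneously with probability tending to one over the code.
\begin{enumerate}
\item[(a)] For Reed--Muller codes of rate bounded away from zero, if $\kappa\le n^{1/14-\eta}$, then $\err\ge p/2-o(1)$.
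\item[(b)] For random linear codes of fixed rate in $(0,1)$, and for the polar codes above, if $\kappa\le n^{1/7-\eta}$, then $\err\ge p/2-o(1)$.
\item[(c)] For the protograph codes above, if $\kappa\le n^{1/7-\eta}$, then $\err\ge(p-p^*)/2-o(1)$. Here $p^*=3/(2d_c)$ in the regular case and $p^*=3/(2d_c)+1/\Lambda$ in the coupled case.
\end{enumerate}
\end{theorem}

If $\kappa=o(K^{1/7})$, then \eqref{eq:K} eventually holds for each fixed $\tau$. By \eqref{eq:bsc}, it therefore suffices to exhibit blocking sets, which we do next.

\subsection{Codes of Large Dual Distance}

If $\mathrm{RM}(r,m)$ has rate bounded away from zero, then $r\ge m/2-O(\sqrt m)$. Its checks have weight at least $2^{r+1}\ge n^{1/2-o(1)}$. A random linear code of fixed positive rate has dual distance $\Omega(n)$ with high probability, by the Gilbert--Varshamov argument. In both cases we take $A=\emptyset$.

Both families achieve capacity under optimal bitwise decoding; for Reed--Muller codes see \cite{RP}. Below capacity their true marginals are thus concentrated on the transmitted word, and the beliefs of every small convex free energy are far from them.

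\subsection{Polar Codes}

Let $s=\lceil n/\log n\rceil$, and let $i_0$ be the $s$-th element of $I$. For each fixed $\ell$, the first $n/2^\ell$ indices are the synthetic channels of the channel obtained by $\ell$ minus-transforms. That channel has positive capacity, so by \cite{AT} a positive fraction of these indices lies in $I$. Hence $i_0=o(n)$.

Fix a linear functional of $x$ and express it in terms of $u$. Let $T$ be its support outside $I$. The functional vanishes on the code exactly when it is the sum of the relations \eqref{eq:frozen} over $f\in T$. If $T$ contains an index larger than $i_0$, the first $s$ information coordinates of that sum are uniform. The functional is then a check with probability at most $2^{-s}$.

There are at most $(n+1)^K$ functionals of $x$ of weight at most $K$. Take $K=\lfloor s/(2\log_2(n+1))\rfloor$. With high probability, every check of weight at most $K$ lies in the span of the relations with $f<i_0$. This span has dimension less than $i_0$, so it has an information set $A$ of size $o(n)$. Every nonzero word of the span meets $A$. Thus $A$ is $(K,1)$-blocking with $K=\Omega(n/\log^2n)$, which completes (b).

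\subsection{Regular and Coupled LDPC Codes}

\begin{proposition}
\label{prop:lift}
Fix a simple base graph in which every nonempty set $J$ of checks has more than $|J|$ neighbors. Let $A_0$ be a set of base variables containing at least three neighbors of each check. Then there is $c_0>0$ such that, with probability tending to one, the copies of $A_0$ in a random $M$-lift form a $(c_0M/\log M,\,2)$-blocking set.
\end{proposition}

The proof is in Appendix~\ref{app:lift}. The regular base graph satisfies the hypothesis with any three variables as $A_0$. This gives $|A|/n=3/d_c$.

In the coupled base graph, assign check $j$ to position $j$ if $j\le\Lambda$, and to position $j-d_v+1$ otherwise. Each check is adjacent to all variables at its assigned position. A position receives at most two checks and has at least three variables, so the neighbor condition holds. Let $A_0$ contain three variables at each of the positions $1,1+d_v,1+2d_v,\dots$ and at position $\Lambda$. Every check sees one of these positions, and $|A|/n\le3/d_c+2/\Lambda$. Applying \eqref{eq:bsc} with $\nu=2$ proves (c), and completes the proof of Theorem~\ref{thm:codes}.

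For a fixed ratio $d_c/d_v$ and large degrees, BP does better on the same codes. On a tree neighborhood BP is optimal, so it suffices to consider majority decoding, in the manner of Gallager \cite{Gallager}. Suppose that variable messages are wrong with probability at most $q\le1/2$. By the Chernoff bound, after one round they are wrong with probability at most
\[
\big(1-(1-2q)^{2d_c}\big)^{(d_v-1)/2}\le(4d_cq)^{(d_v-1)/2}.
\]
Start from $q=(\log d_c)/(5d_c)$. The left side is then at most $\exp(-d_c^{1/5-o(1)})$, and iterating the right side drives the error to zero. So the BP bit-error threshold is at least $(\log d_c)/(5d_c)$. This exceeds $p^*$ by an unbounded factor, in the coupled case provided $\Lambda\ge d_c$. For the related coupled ensembles of \cite{KRU}, the BP threshold even tends to the Shannon limit.

\subsection{How Tight Is the Bound?}

\begin{proposition}
Fix a BSC and a positive rate below its capacity. For all large $K$ there are arbitrarily long linear codes of at least that rate, with dual distance greater than $K$, that have an LP of size $n2^{O(K)}$ with $\err\le2^{-\Omega(K)}$.
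\end{proposition}
\pf By the random coding and Gilbert--Varshamov bounds, there is a linear code of the required rate and length $\ell=\Theta(K)$ with dual distance greater than $K$ and maximum-likelihood error $2^{-\Omega(\ell)}$, counting ties as errors. Take a direct sum of copies. The LP has one probability vector on the codewords of each copy. Its minimizers are supported on maximum-likelihood codewords. \eop

For bounded width and $K\ge\log n$, the best lower bound on $\log N$ in terms of the dual distance therefore lies between the orders $K^{1/7}$ and $K$.

\section{Discussion}

For the codes and noise levels where Theorem~\ref{thm:codes} gives a positive error, the question of how to choose an accurate concave entropy has a negative answer. Below the stated complexity, no choice of counting numbers, regions, hidden variables or temperature gives beliefs close to the transmitted word. The obstacle is not the hardness of decoding, as the polar and LDPC examples show.

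The hypotheses mark the limits of the result. We do not cover programs that are rebuilt after the channel output is seen, sequences of programs, or decisions read from vanishing margins. Semidefinite constraints are covered only when their blocks fit within the width. On the erasure channel no $z_i$ is negative, so the theorem gives no obstruction there. We also make no claim about polar codes with static frozen bits.

Three questions remain open here. The first is whether the exponent $7$ can be reduced to $1$. The second is whether Theorem~\ref{thm:poly} has a matrix-valued version strong enough to treat general semidefinite programs. The third concerns codes with many short checks, for which convex decoding can approach capacity \cite{FS}. We do not know whether the size must then grow faster than every polynomial in the inver gap to capacity.

\appendices

\section{Mathematical Background on Noise Operators}
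\label{app:bg}

For $G\in L^2$ of the standard Gaussian measure on $\R^m$, let $G_\ell$ be its Hermite component of degree $\ell$. The Ornstein--Uhlenbeck semigroup is
\[
P_sG(x)=\E_g\,G\big(e^{-s}x+\sqrt{1-e^{-2s}}\,g\big)=\sum_\ell e^{-s\ell}G_\ell(x).
\]
We write $|\cdot|$ for the Hilbert--Schmidt norm of a tensor. We use the following standard facts.

\begin{enumerate}
\item[(F1)] \emph{Hypercontractivity} \cite[Chs.~9--11]{OD}. Let $1<a\le b$. On the cube, $\|T_\rho f\|_b\le\|f\|_a$ when $\rho^2\le(a-1)/(b-1)$. The same holds for $P_s$ with $\rho=e^{-s}$. In particular, $\|G_\ell\|_4\le3^{\ell/2}\|G_\ell\|_2$.
\item[(F2)] \emph{Hermite identities} \cite[Ch.~11]{OD}. Let $H_\ell$ be the Hermite tensor, defined by $\E\nabla^\ell G=\E[GH_\ell]$ for polynomials $G$. Then $|\E[GH_\ell]|=\sqrt{\ell!}\,\|G_\ell\|_2$ for all $G\in L^2$. If $G$ is smooth with bounded derivatives, then
\[
\E|\nabla^kG|^2=\sum_\ell\ell(\ell-1)\cdots(\ell-k+1)\|G_\ell\|_2^2.
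\]
\item[(F3)] \emph{Complex time} \cite[Ch.~III]{Stein}, \cite{Epperson}. The semigroup extends to an analytic family $P_\zeta$ of contractions of $L^4$ on the sector $|\arg\zeta|<\pi/4$.
\item[(F4)] \emph{Sheppard's formula} \cite{OD}. If two jointly standard Gaussian variables have correlation $\cos(\pi\tau/2)$, where $0\le\tau\le1$, then their signs have correlation $1-\tau$.
\end{enumerate}

Let $0\le\omega\le1$ have mean $\alpha$, and let $k\ge1$. Then (F1) with $a=1+1/k$ and $b=2$ gives
\begin{equation}
\|\omega_\ell\|_2\le k^{\ell/2}\alpha^{k/(k+1)}\le e\,k^{\ell/2}(\alpha+e^{-k}). \label{eq:level}
\end{equation}
For the last inequality, consider the cases $\alpha\ge e^{-k-1}$ and $\alpha<e^{-k-1}$ separately.

\section{Approximation by Nonnegative Polynomials}
\label{app:poly}

We prove Theorem~\ref{thm:poly} by approximating a square root in Gaussian space. Define $s$ by $e^{-s}=\cos(\pi\tau/2)$, and put $\sigma=\sin(\pi\tau/2)\ge\tau$. Let
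\[
\omega=\psi\circ\sign,\qquad \Phi=P_s\omega+e^{-k},\qquad G=\sqrt\Phi.
\]
Then $G$ is smooth and $0<G\le\sqrt2$.

The first step compares the derivatives of $\Phi$ with its value at the same point. Estimates of this relative kind appear, for polynomials, in \cite{Kane,KM}.

\begin{lemma}
\label{lem:tail}
With $D=32e^6k^3/\sigma^2$, we have $\sum_{\ell>D}\|G_\ell\|_2^2\le9e^{-6k}$.
\end{lemma}
\pf Differentiating the Gaussian kernel gives, for $\ell\ge1$,
\[
\nabla^\ell\Phi(x)=(e^{-s}/\sigma)^\ell\,\E_g\big[\omega(e^{-s}x+\sigma g)H_\ell(g)\big].
\]
Apply (F2) and \eqref{eq:level} to the function $g\mapsto\omega(e^{-s}x+\sigma g)$, whose mean is $\Phi(x)-e^{-k}$. This yields
\begin{equation}
\frac{|\nabla^\ell\Phi(x)|}{\ell!}\le e\,\Phi(x)\big(\sqrt k/\sigma\big)^\ell. \label{eq:der}
\end{equation}

Let $r_0=\sigma/(4\sqrt k)$. For a formal power series $Q(y)=\sum_\ell\langle Q^{(\ell)},y^{\otimes\ell}\rangle$ with symmetric coefficient tensors, set $\|Q\|_*=\sum_\ell r_0^\ell|Q^{(\ell)}|$. This norm is submultiplicative, because symmetrization does not increase the Hilbert--Schmidt norm.

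Write the Taylor series of $\Phi$ at $x$ as $\Phi(x)(1+Q)$. By \eqref{eq:der}, $\|Q\|_*\le e/3<1$. The Taylor series of $G$ at $x$ is $G(x)\sum_j\binom{1/2}{j}Q^j$. Since $\sum_j|\binom{1/2}{j}|=2$, its norm is at most $2\sqrt2$. Thus $|\nabla^jG(x)|\le3\,j!\,r_0^{-j}$ for all $j$ and $x$.

For $\ell>D\ge2k$, the falling factorial in (F2) is at least $(D/2)^k$. Hence
\[
\sum_{\ell>D}\|G_\ell\|_2^2\le9(k!)^2r_0^{-2k}(2/D)^k\le9\Big(\frac{32k^3}{\sigma^2D}\Big)^k=9e^{-6k},
\]
as claimed. \eop

In order to square the approximant we need to control it in $L^4$, which plain truncation does not do. We use the complex-time argument that Mendel and Naor \cite{MN} applied to tail spaces.

\begin{lemma}
\label{lem:L4}
There is a real polynomial $r$ of degree $O(k^7\sigma^{-4})$ with $\|G-r\|_4\le5e^{-k}$.
\end{lemma}
\pf Put $t=e^{-3}/D$ and $L_0=\lceil8k/t^2\rceil=O(k^7\sigma^{-4})$. Let $J=(\mathrm{Id}-P_t)^kG$. The operator $(\mathrm{Id}-P_t)^k$ multiplies $G_\ell$ by $(1-e^{-t\ell})^k\le\min(1,(t\ell)^k)$. By Lemma~\ref{lem:tail},
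\[
\|J\|_2\le\sqrt2(tD)^k+3e^{-3k}\le5e^{-3k}.
\]
Also $\|J\|_\infty\le2^k\sqrt2$. Therefore $\|J\|_4\le(\|J\|_2\|J\|_\infty)^{1/2}\le3e^{-k}$.

Let $h$ be a real function with $\|h\|_{4/3}\le1$ that annihilates all polynomials of degree at most $L_0$. By the Hahn--Banach theorem, it suffices to prove that $|\E[hG]|\le5e^{-k}$ for every such $h$.

By (F3), the function $\varphi(\zeta)=\E[hP_\zeta G]$ is analytic and bounded by $\sqrt2$ on the sector $|\arg\zeta|<\pi/4$. At points of the sector with $\mathrm{Re}\,\zeta=2$, (F1) gives
\[
|\varphi(\zeta)|\le\sum_{\ell>L_0}e^{-2\ell}\|G_\ell\|_4\le\sqrt2\sum_{\ell>L_0}(\sqrt3e^{-2})^\ell\le\sqrt2\,e^{-L_0}.
\]
Consider $\varphi(\zeta)e^{L_0\zeta^2/4}$ on the triangle $|\mathrm{Im}\,\zeta|<\mathrm{Re}\,\zeta<2$. The real part of $\zeta^2$ vanishes on the slanted sides and is at most $4$ on the vertical side. So the modulus of this function has upper limit at most $\sqrt2$ at every boundary point. Since $kt<2$, the maximum principle gives
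\[
|\varphi(jt)|\le\sqrt2\,e^{-L_0t^2/4}\le\sqrt2\,e^{-2k}\qquad(1\le j\le k).
\]
Finally, $G=J-\sum_{j=1}^k(-1)^j\binom kjP_{jt}G$. Hence $|\E[hG]|\le3e^{-k}+2^k\sqrt2e^{-2k}\le5e^{-k}$. \eop

\noindent{\bf Proof of Theorem~\ref{thm:poly}:} By Lemma~\ref{lem:L4},
\[
\|r^2-P_s\omega\|_2\le\|r-G\|_4\|r+G\|_4+e^{-k}\le5e^{-k}(2\sqrt2+5/e)+e^{-k}\le25e^{-k}.
\]
For $x\in\{\pm1\}^m$ define $q(x)=\E[r(g)^2\mid\sign\,g=x]$. This function is nonnegative everywhere. The conditional expectation of a monomial in $g$ is a constant times the product of those $x_i$ whose exponents are odd. So $\deg q\le2L_0=O(k^7\tau^{-4})$. By (F4) and the independence of the coordinates,
\[
\E[P_s\omega(g)\mid\sign\,g=x]=T_{1-\tau}\psi(x).
\]
Conditional expectation is a contraction of $L^2$, and the theorem follows. \eop

\section{Short Checks in Random Lifts}
\label{app:lift}

We prove Proposition~\ref{prop:lift}. Let the base graph have $n_0$ variables and $m_0$ checks. Constants may depend on this graph. Every parity check of the lifted code is the sum modulo two of the rows in some set $T$ of check nodes.

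\emph{Small sets.} Any specified $e\le M/2$ edges are present in the lift with probability at most $(2/M)^e$. Take $e=\lceil12v/11\rceil$. For $v\le M/4$, the probability that some $v$ vertices span at least $e$ edges is at most
\[
\binom{(n_0+m_0)M}{v}\binom{v^2}{e}\Big(\frac2M\Big)^e\le\big(C_1(v/M)^{1/11}\big)^v.
\]
For a small enough $\gamma\in(0,1/4)$, the sum over $1\le v\le\gamma M$ tends to zero. We may therefore assume that no such vertex set exists.

Put $\gamma'=\gamma/(1+n_0)$ and let $1\le|T|\le\gamma'M$. Suppose that the sum of $T$ meets $A$ in at most one coordinate. Then $|T|\ge2$, and all but at most one of the neighbors of $T$ in $A$ have at least two edges to $T$. The subgraph on $T$ and these neighbors has $e\ge3|T|\ge6$ edges. Its number of vertices is at most $\gamma M$, and also at most
\[
\frac e3+\frac{e+1}2\le\frac{11e}{12}.
\]
This is a contradiction. So the sum of every such $T$ meets $A$ at least twice.

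\emph{Large sets.} Let $t_j$ be the number of copies of base check $j$ in $T$, and let $a_j=\log\binom M{t_j}$. Call $T$ \emph{mixed} if $\min(t_j,M-t_j)>\gamma'M/m_0$ for some $j$.

Fix $T$ and a base variable $i$. On the copies of $i$, the sum of $T$ is a symmetric difference of independent uniform sets, one of size $t_j$ for each neighbor $j$ of $i$. Condition on all of these sets except one with the largest $a_j$. The symmetric difference then has size at most $K$ with probability at most $(M+1)^K\exp(-\max_{j\sim i}a_j)$, where an empty maximum is zero. These events are independent for different $i$. Let $\partial J$ denote the set of neighbors of $J$. The hypothesis on the base graph gives
\[
\sum_i\max_{j\sim i}a_j=\int_0^\infty\big|\partial\{j:a_j>y\}\big|\,dy\ \ge\ \sum_ja_j+\max_ja_j.
\]
There are $\exp(\sum_ja_j)$ sets $T$ with given $(t_j)$. For a mixed set, $\exp(\max_ja_j)\ge2^{\gamma'M/m_0}$. So the expected number of mixed sets whose sum has weight at most $K$ is at most
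\[
(M+1)^{m_0+Kn_0}\,2^{-\gamma'M/m_0}.
\]
This tends to zero for $K=c_0M/\log M$ when $c_0$ is small.

\emph{Conclusion.} With high probability, each check of weight at most $K$ is the sum of a set $T$ that is not mixed. Such a set is a symmetric difference $T_0\triangle T_1$, where $T_0$ consists of all copies of some base checks and $|T_1|\le\gamma'M$. The sum of $T_0$ consists of all copies of some base variables. Each row contains at most one copy of a given base variable. So if the sum of $T_0$ were nonzero, the sum of $T$ would have weight at least $M-|T_1|>K$. Hence the check equals the sum of the nonempty small set $T_1$, and it meets $A$ at least twice. \eop

\begin{thebibliography}{99}
\bibitem{Arikan} E. Ar\i kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{AT} E. Ar\i kan and E. Telatar, ``On the rate of channel polarization,'' in \emph{Proc. ISIT}, 2009.
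\bibitem{BHKKMP} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin, ``A nearly tight sum-of-squares lower bound for the planted clique problem,'' in \emph{Proc. FOCS}, 2016.
\bibitem{BGU} L. Bazzi, B. Ghazi, and R. Urbanke, ``Linear programming decoding of spatially coupled codes,'' arXiv:1301.6410.
\bibitem{BCR} J. Brown-Cohen and P. Raghavendra, ``Extended formulation lower bounds for refuting random CSPs,'' in \emph{Proc. SODA}, 2020.
\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, ``Approximate constraint satisfaction requires large LP relaxations,'' \emph{J. ACM}, 2016.
\bibitem{Epperson} J. B. Epperson, ``The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel,'' \emph{J. Funct. Anal.}, 1989.
\bibitem{Fawzi} H. Fawzi, ``On polyhedral approximations of the positive semidefinite cone,'' arXiv:1811.09649.
\bibitem{FMSSW} J. Feldman, T. Malkin, R. Servedio, C. Stein, and M. Wainwright, ``LP decoding corrects a constant fraction of errors,'' \emph{IEEE Trans. Inf. Theory}, 2007.
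\bibitem{FS} J. Feldman and C. Stein, ``LP decoding achieves capacity,'' in \emph{Proc. SODA}, 2005.
\bibitem{FWK} J. Feldman, M. Wainwright, and D. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{Gallager} R. G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{GL} B. Ghazi and E. Lee, ``LP/SDP hierarchy lower bounds for decoding random LDPC codes,'' in \emph{Proc. SODA}, 2015.
\bibitem{GJW} M. G\"o\"os, R. Jain, and T. Watson, ``Extension complexity of independent set polytopes,'' \emph{SIAM J. Comput.}, 2018.
\bibitem{GT} B. Green and T. Tao, ``The primes contain arbitrarily long arithmetic progressions,'' \emph{Ann. of Math.}, 2008.
\bibitem{HS} T. Hazan and A. Shashua, ``Norm-product belief propagation: Primal-dual message-passing for approximate inference,'' arXiv:0903.3127.
\bibitem{Kane} D. M. Kane, ``A small PRG for polynomial threshold functions of Gaussians,'' in \emph{Proc. FOCS}, 2011.
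\bibitem{KM} Z. Kelley and R. Meka, ``Random restrictions and PRGs for PTFs in Gaussian space,'' in \emph{Proc. CCC}, 2022.
\bibitem{KMR} P. Kothari, R. Meka, and P. Raghavendra, ``Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs,'' in \emph{Proc. STOC}, 2017.
\bibitem{KRU} S. Kudekar, T. Richardson, and R. Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' arXiv:1201.2999.
\bibitem{LRS} J. R. Lee, P. Raghavendra, and D. Steurer, ``Lower bounds on the size of semidefinite programming relaxations,'' in \emph{Proc. STOC}, 2015.
\bibitem{MN} M. Mendel and A. Naor, ``Nonlinear spectral calculus and super-expanders,'' \emph{Publ. Math. IH\'ES}, 2014.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{RP} G. Reeves and H. D. Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, 2024.
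\bibitem{RTTV} O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan, ``Dense subsets of pseudorandom sets,'' in \emph{Proc. FOCS}, 2008.
\bibitem{SP} D. Song and P. A. Parrilo, ``On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones,'' arXiv:2105.02080.
\bibitem{Stein} E. M. Stein, \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton Univ. Press, 1970.
\bibitem{TM} P. Trifonov and V. Miloslavskaya, ``Polar subcodes,'' \emph{IEEE J. Sel. Areas Commun.}, 2016.
\bibitem{VK} P. O. Vontobel and R. Koetter, ``Bounds on the threshold of linear programming decoding,'' in \emph{Proc. ITW}, 2006.
\bibitem{Yan} M. Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{J. Comput. Syst. Sci.}, 1991.
\end{thebibliography}
\end{document}
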